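# A Second-Moment Proof of the Minimax Rate for Likelihood-Array Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-array regression classifies a text by logistic regression on linear and quadratic features of its token likelihoods. Sun and Cai (2026) proved that, under product-form covariance decay, its minimax prediction rate is $\{\log(en)/n\}^{\nu/(\nu+1)}$. We give a short, self-contained proof of both bounds. The upper bound follows from Taylor's theorem, the Cauchy–Schwarz inequality, and the variance of one sample mean. It needs no symmetrization, contraction, stability argument, or concentration inequality. The lower bound works directly with the index pairs $jk\le x$, so the product spectrum is never sorted. The same argument gives the guarantee for random squared projections without the bounded-predictor hypothesis of the original theorem.

## 1 Introduction

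Membership inference and AI-generated text detection both predict a binary label from the probabilities that a language model assigns to the tokens of a text. Sun and Cai (2026) evaluate each token under several context lengths and regress the label on first- and second-order features of the resulting paths. Their main theoretical result is a pair of matching bounds on the prediction error of this model (their Theorems 1 and 2). Their Theorem 3 extends the upper bound to a finite-dimensional estimator.

Their proofs have three sources of difficulty. First, the products of covariance eigenvalues are sorted, and their size is found by inverting a counting function. Second, the logistic loss is controlled uniformly over the coefficients, through symmetrization and a contraction inequality with an offset. Third, the finite estimator requires a further oracle inequality, operator concavity, and eigenvalue interlacing.

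This paper removes these steps. The main idea is to replace the loss by its quadratic minorant *before* comparing the sample with the population. If $Z$ is the feature, $\zeta$ the residual, and $\Delta$ the coefficient error, the quantity left to control factors as

$$
\zeta\langle\Delta,Z\rangle-\mu\langle\Delta,Z\rangle^2
=\big\langle A^{1/2}\Delta\otimes(1,-\mu\Delta),\ A^{-1/2}Z\otimes(\zeta,Z)\big\rangle .
$$

Here $\mu$ is a curvature constant and $A$ is a regularized population second-moment operator. The right-hand tensor does not involve the estimator, so a variance calculation controls its sample mean. Because the coefficients lie in a ball, the left-hand tensor has norm of order $\|A^{1/2}\Delta\|$, which the curvature absorbs.

Two short lemmas then serve all three theorems, in place of eight in the original proofs. The conclusions are also slightly stronger: the ridge penalty may be zero, and the projected predictors need not be uniformly bounded.

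Section 2 discusses earlier work. Section 3 defines the model, Section 4 states the results, and Section 5 describes their scope. The Supplement contains complete proofs.

## 2 Related Work

### 2.1 Fast rates for regularized regression

Risk bounds in terms of effective dimension go back to Zhang (2005) and Caponnetto and De Vito (2007). Sun and Cai obtain theirs by an offset Rademacher argument, a method associated with Liang, Rakhlin and Sridharan (2015).

The shortest alternative known to us is algorithmic stability (Koren and Levy, 2015; Gonen and Shalev-Shwartz, 2018). By this route, Agarwal and Gonen (2018) prove an effective-dimension bound that covers constrained ridge logistic regression. They compare estimators fitted to samples differing in one observation, bound the difference by ridge leverage scores, and then compare empirical and population effective dimensions. For squared loss, Mourtada and Rosasco (2022) use exchangeability, the Sherman–Morrison identity, and operator convexity. Our proof uses one sample and one estimator, and it never inverts a sample covariance.

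The ingredients of our variance calculation are known. Lin, Guo and Zhou (2017), following Caponnetto and De Vito, bound the second moment of a sample covariance error that is whitened on one side only. They use it to expand the inverse operator in least squares. Yang, Li and Zhang (2017) whiten the gradient of an exp-concave loss and treat the remainder by a covering argument. Our observation is that, on a coefficient ball, one-sided whitening controls the whole quadratic minorant, so nothing further is needed.

### 2.2 Product spectra and lower bounds

Counting the pairs $jk\le x$ is the classical source of logarithmic factors for tensor products; see Bach (2017, Appendix A.2) for product kernels. Our lower bound is the hypercube method of Assouad (1983) with the classical Hellinger-affinity form of the two-point bound (Tsybakov, 2009, Chapter 2). The random-sign design is that of Sun and Cai. We change the indexing and scaling of the hypercube, and we bound squared error directly without passing through tests.

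For the finite estimator, we keep Sun and Cai's comparator and their separate treatment of the trace direction. The comparator is a Monte Carlo construction of the kind used by Rahimi and Recht (2008).

## 3 Likelihood-Array Regression

### 3.1 Path features and the logistic model

We observe $n$ independent, identically distributed labeled texts. A text of length $T\ge3$ supplies channel vectors $\boldsymbol h_{tg}\in\mathbb R^5$ for tokens $t=2,\dots,T$ and context scales $u_1,\dots,u_G\in[0,1]$. These vectors may be arbitrarily dependent. A map $\psi$ into a separable Hilbert space $\mathcal H$ defines the path features

$$
W_t=\frac1G\sum_{g=1}^G\psi(u_g,\boldsymbol h_{tg}).
$$

Put $v_t=(t-2)/(T-2)$. Let $\boldsymbol\varphi:[0,1]\to\mathbb R^{d_v}$ be a fixed position basis whose span contains the constant function. Define

$$
\overline\Phi=\frac1{T-1}\sum_{t=2}^T\big(\boldsymbol\varphi(v_t)\otimes W_t,\ \boldsymbol\varphi(v_t)\otimes(W_t\otimes W_t)\big),
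\qquad
\Phi=(\Phi^{(1)},\Phi^{(2)})=\overline\Phi-\mathbb E\overline\Phi .
$$

With $\sigma(s)=1/(1+e^{-s})$, the label $Y\in\{0,1\}$ satisfies

$$
\mathbb P(Y=1\mid\Phi)=\sigma\{\eta_0(\Phi)\},\qquad \eta_0(\Phi)=\alpha_0+\langle\vartheta_0,\Phi\rangle. \tag{1}
$$

We write $\|\cdot\|_{P_\Phi}$ for the $L_2$ norm under the law of $\Phi$.

### 3.2 Ridge estimation

Let $\ell_y(s)=\log(1+e^s)-ys$. For $\lambda\ge0$, the fitted score is $\widehat\eta_\lambda=\widehat\alpha+\langle\widehat\vartheta,\Phi\rangle$, where $(\widehat\alpha,\widehat\vartheta)$ is any measurable minimizer of

$$
\frac1n\sum_{i=1}^n\ell_{Y_i}(\alpha+\langle\vartheta,\Phi_i\rangle)+\frac\lambda2\|\vartheta\|^2
\quad\text{over }|\alpha|\le M,\ \|\vartheta\|\le M. \tag{2}
$$

### 3.3 Finite-dimensional estimation

Fix a $d$-dimensional subspace of $\mathcal H$, called the path sieve, and identify it isometrically with $\mathbb R^d$. Projecting each $W_t$ onto it induces an orthogonal projection of $\Phi$, written $(U,Q_1,\dots,Q_{d_v})$. Here $U$ is the first-order part and each $Q_j$ is a symmetric $d\times d$ matrix. Matrices carry the Frobenius inner product. Let $(b,\Theta_1,\dots,\Theta_{d_v})$ be the same projection of $\vartheta_0$, and put

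$$
\eta_{0,d}=\alpha_0+\langle b,U\rangle+\sum_j\langle\Theta_j,Q_j\rangle,
\qquad \epsilon_d=\|\eta_{0,d}-\eta_0\|_{P_\Phi}.
$$

Draw $a_1,\dots,a_R$ uniformly from the sphere of radius $\sqrt d$, independently of each other and of the data. The estimator $\widehat\eta_{d,R,\lambda}$ is defined by (2), with $M$ replaced by a fixed $M_1\ge\sqrt3M$ and $\Phi$ replaced by

$$
\Phi_{d,R}=\big(U,\ (R^{-1/2}a_r^{\mathsf T}Q_ja_r)_{j\le d_v,\,r\le R}\big).
$$

## 4 Theoretical Analysis

### 4.1 Assumptions

The two assumptions are those of Sun and Cai.

**Assumption 1 (Bounded feature maps).** Everywhere on their domains, $\|\psi\|\le K_\psi$ and $\|\boldsymbol\varphi\|\le K_v$.

**Assumption 2 (Spectral decay).** For some orthonormal basis $(e_j)_{j\ge1}$ of $\mathcal H$ and some nonincreasing sequence $0\le\kappa_j\le C_\kappa j^{-\nu}$, the operator $\mathcal Se_j=\kappa_je_j$ satisfies

$$
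\operatorname{Cov}(\Phi^{(1)})\preceq C_\Gamma\, I_{d_v}\otimes\mathcal S,
\qquad
\operatorname{Cov}(\Phi^{(2)})\preceq C_\Gamma\, I_{d_v}\otimes(\mathcal S\otimes_s\mathcal S).
$$

The symmetric tensors have the orthonormal basis $E_{jj}=e_j\otimes e_j$ and $E_{jk}=(e_j\otimes e_k+e_k\otimes e_j)/\sqrt2$ for $j<k$. The operator $\mathcal S\otimes_s\mathcal S$ multiplies $E_{jk}$ by $\kappa_j\kappa_k$.

Fix $\nu>1$ and positive constants $M,K_\psi,K_v,C_\kappa,C_\Gamma$. Let $\mathcal P_\nu(M)$ consist of the laws of $(\Phi,Y)$ that satisfy both assumptions and (1), with $|\alpha_0|\le M$ and $\|\vartheta_0\|\le M$. As in the original paper, the feature map and the channel distribution may vary over the class. Positive constants $c,C$ depend only on these fixed quantities, on $\boldsymbol\varphi$, and on $M_1$.

### 4.2 Minimax prediction rate

Write $r_n=\{\log(en)/n\}^{\nu/(\nu+1)}$.

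**Theorem 1 (Lower bound).** *For every $n\ge1$,*

$$
\inf_{\widetilde\eta}\sup_{P\in\mathcal P_\nu(M)}\mathbb E_P\|\widetilde\eta-\eta_0\|_{P_\Phi}^2\ge c\,r_n,
$$

*where $\widetilde\eta$ ranges over all estimators computed from $(\Phi_i,Y_i)_{i\le n}$.*

**Theorem 2 (Upper bound).** *For every $n\ge1$, $\lambda\ge0$, and $0<\rho\le1$,*

$$
\sup_{P\in\mathcal P_\nu(M)}\mathbb E_P\|\widehat\eta_\lambda-\eta_0\|_{P_\Phi}^2
\le C\left\{\lambda+\rho+\frac{\rho^{-1/\nu}\log(e/\rho)}n\right\}.
$$

The parameter $\rho$ appears only in the analysis. Taking $\rho=\lambda$ gives Sun and Cai's Theorem 2. Taking $\rho=r_n$ gives the bound $C(\lambda+r_n)$. Hence $r_n$ is the minimax rate, and every penalty $0\le\lambda\lesssim r_n$ attains it.

### 4.3 Finite path sieves and squared projections

**Theorem 3 (Finite estimator).** *For every $P\in\mathcal P_\nu(M)$, all $n,d,R\ge1$, $\lambda\ge0$, and $0<\rho\le1$,*

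$$
\mathbb E\|\widehat\eta_{d,R,\lambda}-\eta_0\|_{P_\Phi}^2
\le C\left\{\epsilon_d^2+\lambda+\rho+\frac{\rho^{-1/\nu}\log(e/\rho)}n+\frac1R\right\},
$$

*where the expectation covers both the sample and the directions. If the sieve is spanned by $e_1,\dots,e_d$, then $\epsilon_d^2\le Cd^{-\nu}$.*

Taking $\rho=\lambda$ gives Sun and Cai's Theorem 3. They also assume that all candidate predictors are bounded uniformly in $d$ and $R$, which is not required here. The spectral sieve attains the rate $r_n$ whenever $d\gtrsim r_n^{-1/\nu}$, $R\gtrsim r_n^{-1}$, and $\lambda\lesssim r_n$.

## 5 Discussion

The radius constraint in (2) is enough to regularize the estimator. The ridge penalty enters our proof only as an optimization error of at most $\lambda M^2/2$, so the minimax rate can be attained without knowing $\nu$.

Like the original analysis, ours concerns the constrained estimator with population-centered features, and its constants depend on the least logistic curvature over a bounded interval. We have not optimized these constants; the stability bound of Agarwal and Gonen depends more mildly on the coefficient radius. We do not revisit Sun and Cai's separate proposition converting prediction error to AUC, which applies unchanged to the bounds above.

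---

# Supplementary Material

## S1 Proofs

### S1.1 Notation and a counting bound

Put $X=(1,\Phi)$. By Assumption 1, $\|X\|\le C$. Let $P_n$ denote the sample average, and let $P$ denote expectation over a new observation with the sample held fixed. For $x\ge1$, let $H_x$ be the set of pairs of positive integers $(j,k)$ with $jk\le x$.

**Lemma S1 (Counting pairs).** *For $x\ge1$, we have $\frac14x\log(ex)\le|H_x|\le x\log(ex)$. Under Assumption 2, there is a subspace $V_x$ such that*

$$
\dim V_x+x^\nu\,\mathbb E\operatorname{dist}(X,V_x)^2\le Cx\log(ex). \tag{S1}
$$

*Proof.* We have $|H_x|=\sum_{j\le x}\lfloor x/j\rfloor$. The first claim follows because $y/2\le\lfloor y\rfloor\le y$ for $y\ge1$, and $\max(1,\log x)\le\sum_{j\le x}1/j\le\log(ex)$.

Let $V_x$ be spanned by the intercept direction and, in each position block, by the $e_j$ with $j\le x$ and the $E_{jk}$ with $jk\le x$. Then $\dim V_x\le1+2d_v|H_x|$. Now sum the variances of the omitted coordinates, counting the first-order ones as pairs with $k=1$. Since $\nu>1$,

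$$
\mathbb E\operatorname{dist}(X,V_x)^2
\le C\sum_{jk>x}(jk)^{-\nu}
\le C\sum_{l\ge0}|H_{2^{l+1}x}|\,(2^lx)^{-\nu}
\le Cx^{1-\nu}\log(ex). \qquad\square
$$

### S1.2 Proof of Theorem 1

*Step 1: choose the design.* Let $\kappa_j=C_\kappa j^{-\nu}$. Give every text length $3$, and let both of its paths equal

$$
W=c_0\sum_{j\ge1}\sqrt{\kappa_j}\,\xi_je_j,
$$

where the $\xi_j$ are independent uniform signs. To realize this, let all cells share one channel vector whose first coordinate $h_1$ is uniform on $[0,1)$, and define $\psi$ by the displayed series with $\xi_j=(-1)^{\lfloor2^jh_1\rfloor}$.

The vector $\bar{\boldsymbol\varphi}=\{\boldsymbol\varphi(0)+\boldsymbol\varphi(1)\}/2$ is nonzero, because the position basis spans the constant function. Since $\xi_j^2=1$, centering removes the diagonal of $W\otimes W$, and

$$
\Phi^{(1)}=\bar{\boldsymbol\varphi}\otimes W,\qquad
\Phi^{(2)}=c_0^2\sum_{j<k}\sqrt{2\kappa_j\kappa_k}\;\xi_j\xi_k\;\bar{\boldsymbol\varphi}\otimes E_{jk}. \tag{S2}
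$$

The products $\xi_j\xi_k$, $j<k$, are orthonormal, and $\sum_j\kappa_j<\infty$. Both assumptions therefore hold for a small fixed $c_0>0$.

*Step 2: choose the hypercube.* Let $x=\{n/\log(en)\}^{1/(\nu+1)}\ge1$. Then $r_n=x^{-\nu}=x\log(en)/n$ and $\log(ex)\asymp\log(en)$. Lemma S1 gives

$$
|H_x|\asymp nr_n=nx^{-\nu}. \tag{S3}
$$

For $a=(j,k)\in H_x$, put $\chi_a=\xi_{2j-1}\xi_{2k}$. Distinct $a$ give distinct unordered pairs of indices, each with product at most $4x$. By (S2), $\chi_a=\langle\vartheta_a,\Phi\rangle$ for mutually orthogonal vectors $\vartheta_a$ with $\|\vartheta_a\|^2\le Cx^\nu$.

For $\omega\in\{-1,1\}^{H_x}$, take the log odds to be

$$
\eta_\omega=\delta\sum_{a\in H_x}\omega_a\chi_a,\qquad \delta=c_1/\sqrt n .
$$

By (S3), the squared norm of the coefficient is at most $C\delta^2|H_x|x^\nu\le Cc_1^2$. For a small fixed $c_1>0$, all these models belong to $\mathcal P_\nu(M)$.

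*Step 3: bound the error in one coordinate.* We may assume that $\widetilde\eta$ has finite risk on the hypercube. Put $\widehat c_a=P(\widetilde\eta\chi_a)$. Bessel's inequality gives

$$
\|\widetilde\eta-\eta_\omega\|_{P_\Phi}^2\ge\sum_{a\in H_x}(\widehat c_a-\delta\omega_a)^2. \tag{S4}
$$

Fix $a$ and all signs other than $\omega_a$. Let $p_\pm$ be the sample densities for $\omega_a=\pm1$. The two log odds differ by $2\delta$ in absolute value, and $\log\sigma$ is 1-Lipschitz. Hence the conditional probabilities $\pi_\pm$ of either label satisfy

$$
\frac{\pi_++\pi_-}{2\sqrt{\pi_+\pi_-}}=\cosh\Big(\frac12\log\frac{\pi_+}{\pi_-}\Big)\le\cosh\delta\le e^{\delta^2/2}.
$$

Thus $\sqrt{\pi_+\pi_-}$ sums over the two labels to at least $e^{-\delta^2/2}$. The law of $\Phi$ is the same in both models, so independence gives $\int\sqrt{p_+p_-}\ge e^{-n\delta^2/2}=e^{-c_1^2/2}$. By the triangle and Cauchy–Schwarz inequalities,

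$$
2\delta e^{-c_1^2/2}
\le\int\big(|\widehat c_a-\delta|+|\widehat c_a+\delta|\big)\sqrt{p_+p_-}
\le\sqrt{\mathbb E_+(\widehat c_a-\delta)^2}+\sqrt{\mathbb E_-(\widehat c_a+\delta)^2}.
$$

The average of these two mean squared errors is therefore at least $\delta^2e^{-c_1^2}$. Take expectations in (S4) and average over $\omega$. The maximum risk is at least $|H_x|\delta^2e^{-c_1^2}$, which is at least $cr_n$ by (S3). $\square$

### S1.3 Proof of Theorem 2

The next lemma gives both upper bounds. The terms $\epsilon$ and $\tau$ are needed only for Theorem 3. For Theorem 2 they vanish, and $\bar Z=Z$ in the proof.

**Lemma S2 (Second-moment bound).** *Assume (1). Let $Z=Z(\Phi)$ be a square-integrable feature in a separable Hilbert space, and put $L_n(\theta)=P_n\ell_Y(\langle\theta,Z\rangle)$. Fix $B,K>0$ and $\gamma\ge0$. Suppose that a nonrandom $\theta^*$ and an estimator $\widehat\theta$ both have norm at most $B$, and that $L_n(\widehat\theta)\le L_n(\theta^*)+\gamma$. Define*

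$$
\epsilon=\|\langle\theta^*,Z\rangle-\eta_0\|_{P_\Phi},\qquad
\tau=\mathbb E\big[\|Z\|^2\mathbf 1\{\|Z\|>K\}\big].
$$

*Then, for every $\rho>0$ and every nonrandom finite-dimensional subspace $V$,*

$$
\mathbb E\|\langle\widehat\theta,Z\rangle-\eta_0\|_{P_\Phi}^2
\le C_{B,K}\left\{\gamma+\rho+\frac{\dim V+\rho^{-1}\mathbb E\operatorname{dist}(Z,V)^2}{n}+\epsilon^2+\tau\right\}.
$$

*Proof.* Put $\Sigma=\mathbb E(Z\otimes Z)$, $A=\Sigma+\rho I$, $\Delta=\widehat\theta-\theta^*$, and $N=\|A^{1/2}\Delta\|$. Then $\|\Delta\|\le2B$ and

$$
N^2=P\langle\Delta,Z\rangle^2+\rho\|\Delta\|^2.
$$

Since $\|\langle\widehat\theta,Z\rangle-\eta_0\|_{P_\Phi}\le N+\epsilon$, it suffices to bound $\mathbb EN^2$.

*Step 1: replace the loss by a quadratic.* Let

$$
\zeta=Y-\sigma(\langle\theta^*,Z\rangle),\qquad \bar Z=Z\mathbf 1\{\|Z\|\le K\},\qquad \mu=\sigma'(BK)/2.
$$

We have $\ell_y'=\sigma-y$. The second derivative $\ell_y''=\sigma'$ is positive everywhere and at least $2\mu$ on $[-BK,BK]$. Taylor's theorem gives

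$$
\ell_Y(\langle\theta^*,Z\rangle)-\ell_Y(\langle\widehat\theta,Z\rangle)
\le f:=\langle\Delta,Z\rangle\big(\zeta-\mu\langle\Delta,\bar Z\rangle\big).
$$

Hence $P_nf\ge-\gamma$.

Because $\sigma$ is 1-Lipschitz, conditioning on $\Phi$ gives $P(\zeta\langle\Delta,Z\rangle)\le\epsilon N$. Also, $P\langle\Delta,\bar Z\rangle^2\ge N^2-4B^2(\rho+\tau)$. So $Pf\le\epsilon N-\mu N^2+4\mu B^2(\rho+\tau)$. Combining the bounds on $P_nf$ and $Pf$ yields

$$
\mu N^2\le(P_n-P)f+\epsilon N+\gamma+4\mu B^2(\rho+\tau). \tag{S5}
$$

*Step 2: factor out the estimator.* Write

$$
f=\big\langle A^{1/2}\Delta\otimes(1,-\mu\Delta),\ \Xi\big\rangle,
\qquad \Xi=A^{-1/2}Z\otimes(\zeta,\bar Z).
$$

With $J=\|(P_n-P)\Xi\|$, the Cauchy–Schwarz inequality gives $(P_n-P)f\le(1+2\mu B)NJ$. Substitute this into (S5) and solve the quadratic inequality in $N$. For every sample,

$$
N^2\le C_{B,K}\big(J^2+\epsilon^2+\gamma+\rho+\tau\big). \tag{S6}
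$$

*Step 3: compute one variance.* The tensor $\Xi$ is a fixed function of one observation, and $|\zeta|\le1$. By independence,

$$
\mathbb EJ^2\le\frac{\mathbb E\|\Xi\|^2}n\le\frac{1+K^2}n\operatorname{tr}(\Sigma A^{-1}).
$$

Evaluate the trace in an orthonormal basis adapted to $V\oplus V^\perp$. Use $\Sigma A^{-1}\preceq I$ for the basis vectors in $V$, and $\Sigma A^{-1}\preceq\Sigma/\rho$ for the others. This gives

$$
\operatorname{tr}(\Sigma A^{-1})\le\dim V+\rho^{-1}\mathbb E\operatorname{dist}(Z,V)^2.
$$

Taking expectations in (S6) proves the lemma. $\square$

*Proof of Theorem 2.* Take $Z=X$, $\theta^*=(\alpha_0,\vartheta_0)$, $\widehat\theta=(\widehat\alpha,\widehat\vartheta)$, and $B=\sqrt2M$. Let $K$ be a fixed bound on $\|X\|$, so that $\epsilon=\tau=0$. Since $\theta^*$ is feasible in (2), the hypothesis of Lemma S2 holds with $\gamma=\lambda M^2/2$. Apply the lemma with $V=V_x$ and $x=\rho^{-1/\nu}$, and use (S1). $\square$

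This completes the proof of the minimax theorem.

### S1.4 Proof of Theorem 3

We apply Lemma S2 conditionally on the directions, with $Z=(1,\Phi_{d,R})$. We must choose $\theta^*$, $K$, and $V$. Write $\mathbb E_a$ for expectation over the directions alone.

*Step 1: compute spherical moments.* A standard Gaussian vector in $\mathbb R^d$ can be written $g=La$, where $a$ is uniform on the sphere of radius $\sqrt d$ and independent of $L=\|g\|/\sqrt d$. Here $\mathbb EL^4=(d+2)/d\le3$ and $\mathbb EL^8\ge1$.

If $D$ is symmetric with eigenvalues $s_i$, then $g^{\mathsf T}Dg$ is distributed as $\operatorname{tr}D+\sum_is_i(g_i^2-1)$. The summands are independent and centered. The second moment is therefore $(\operatorname{tr}D)^2+2\|D\|^2$, and the fourth moment is at most a universal constant times the square of this. Dividing by the moments of $L$ and polarizing, we obtain for symmetric $D,D'$

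$$
\begin{aligned}
\mathbb E_a\big[(a^{\mathsf T}Da)(a^{\mathsf T}D'a)\big]&=\frac d{d+2}\big\{2\langle D,D'\rangle+\operatorname{tr}D\operatorname{tr}D'\big\},\\
\mathbb E_a(a^{\mathsf T}Da)^4&\le C\big\{\mathbb E_a(a^{\mathsf T}Da)^2\big\}^2.
\end{aligned} \tag{S7}
$$

Fix $\Phi$, and define

$$
D_j=\frac{(d+2)\Theta_j-(\operatorname{tr}\Theta_j)I}{2d},\qquad
p_r=(a_r^{\mathsf T}D_ja_r)_{j\le d_v},\qquad
q_r=(a_r^{\mathsf T}Q_ja_r)_{j\le d_v}.
$$

Since $\operatorname{tr}D_j=\operatorname{tr}\Theta_j/d$, (S7) gives

$$
\mathbb E_a\langle p_r,q_r\rangle=\sum_j\langle\Theta_j,Q_j\rangle,\qquad
\mathbb E_a\|p_r\|^2=\sum_j\langle\Theta_j,D_j\rangle\le\frac32\sum_j\|\Theta_j\|^2. \tag{S8}
$$

Assumption 1 bounds both $\|Q_j\|$ and $|\operatorname{tr}Q_j|$ by $2K_vK_\psi^2$, so $\mathbb E_a\|q_r\|^2\le C$. By (S7), the fourth moments of $\|p_r\|$ and $\|q_r\|$ are also bounded. Hence, uniformly in $\Phi$ and $d$, each of the averages

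$$
\frac1R\sum_r\langle p_r,q_r\rangle,\qquad \frac1R\sum_r\|p_r\|^2,\qquad \frac1R\sum_r\|q_r\|^2 \tag{S9}
$$

has variance at most $C/R$ over the directions.

*Step 2: choose the comparator.* Let $\beta=(b,(R^{-1/2}p_r)_{r\le R})$, which does not depend on $\Phi$. By (S8) and (S9), the score $\alpha_0+\langle\beta,\Phi_{d,R}\rangle$ has mean $\eta_{0,d}$ and variance at most $C/R$ over the directions. Likewise, $\|\beta\|^2$ has mean at most $3M^2/2\le M_1^2/2$ and variance at most $C/R$. By Chebyshev's inequality, $\|\beta\|>M_1$ with probability at most $C/R$.

Set $\theta^*=0$ on this event and $\theta^*=(\alpha_0,\beta)$ otherwise. Then $\theta^*$ is always feasible. Since $\eta_0$ is bounded,

$$
\mathbb E_a\epsilon^2\le\epsilon_d^2+C/R .
$$

*Step 3: choose the truncation level.* We have $\|Z\|^2=1+\|U\|^2+R^{-1}\sum_r\|q_r\|^2$. Choose $K$, independent of $\Phi$, $d$, and $R$, with $\mathbb E_a\|Z\|^2\le K^2/2$. If $\|Z\|>K$, then $\|Z\|^2-\mathbb E_a\|Z\|^2\ge K\|Z\|/2$. The variance bound for (S9) therefore gives

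$$
\mathbb E_a\tau\le\frac4{K^2}\,P\,\mathbb E_a\big(\|Z\|^2-\mathbb E_a\|Z\|^2\big)^2\le\frac CR .
$$

*Step 4: choose the subspace.* Let $\mathcal T$ be the linear map defined like $X\mapsto Z$, except that each $Q_j$ is first replaced by its traceless part. By (S7), $\mathbb E_a\|\mathcal Tv\|^2\le2\|v\|^2$ for every fixed vector $v$.

Because $\|a_r\|^2=d$, the difference $Z-\mathcal TX$ has $(j,r)$ coordinate $R^{-1/2}\operatorname{tr}Q_j$ for every $r$, and its other coordinates vanish. It therefore lies in a fixed space $V_0$ of dimension $d_v$. Put $x=\rho^{-1/\nu}$ and $V=\mathcal TV_x+V_0$. Applying the bound on $\mathcal T$ to the component of $X$ orthogonal to $V_x$ gives

$$
\dim V\le\dim V_x+d_v,\qquad
\mathbb E_aP\operatorname{dist}(Z,V)^2\le2P\operatorname{dist}(X,V_x)^2 .
$$

*Step 5: conclude.* Given the directions, $\theta^*$ and $V$ are nonrandom. Apply Lemma S2 with $B=\sqrt2M_1$ and $\gamma=\lambda M_1^2/2$, and average over the directions. Steps 2–4 and (S1) give the stated risk bound.

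For the spectral sieve, the omitted part of $\vartheta_0$ has norm at most $M$. It involves only the $e_j$ with $j>d$ and the $E_{jk}$ with $\max(j,k)>d$. On these directions, both dominating operators in Assumption 2 have eigenvalues at most $Cd^{-\nu}$. Hence $\epsilon_d^2\le Cd^{-\nu}$. $\square$
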